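# Cutting Out Windows: A Short Proof That n Rankings Suffice to Minimize the Search Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of $n$ hypotheses is true, and it causes one of $m$ observations according to known conditional probabilities. Having seen the observation, we rank the hypotheses and pay a cost that is nondecreasing in the rank of the true one. Damaschke proved that a randomized strategy minimizing the worst-case expected cost can be computed in polynomial time, with at most $n$ rankings per observation. We give a short proof of this theorem, whose only external tool is polynomial-time linear programming for rational input. The rank costs are laid out along an interval, and each hypothesis cuts out a unit window with the expected cost prescribed by a linear program. A single random number then turns the window positions into a ranking. As a consequence, an optimal strategy with at most $m+n-1$ rankings in total is computable in polynomial time. Both bounds are attained by some instance for every $m$ and $n$.

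**Keywords:** searching, ranking, mixed strategy, linear programming, majorization, systematic sampling

## 1 Problem Statement

We consider the following search problem from [3]. Exactly one of the hypotheses in $[n]=\{1,\dots,n\}$ is true; it is called the *target*. If the target is $j$, then observation $k\in[m]$ occurs with probability $p_{kj}$. A Searcher learns $k$ and chooses a *ranking*, that is, a permutation of the hypotheses. If the target has rank $r$, the Searcher pays $c_r$. No prior distribution of targets is available.

A *strategy* chooses ranking $\pi$ with probability $y_{\pi k}\ge 0$ upon observation $k$, where

$$\forall k:\ \sum_\pi y_{\pi k}=1. \tag{1}$$

Write $r(j,\pi)$ for the rank of $j$ in $\pi$.

**Search Cost Minimization**
Given the probabilities $p_{kj}$ and costs $c_1\le\dots\le c_n$, find a strategy that minimizes the number $u$ subject to

$$\forall j:\ \sum_k p_{kj}\sum_\pi c_{r(j,\pi)}\,y_{\pi k}\le u. \tag{2}$$

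As usual, input numbers are rational and encoded in binary. The problem is a linear program (LP) with exponentially many variables. Nevertheless, Damaschke [3, Theorem 5] showed that an optimal strategy with at most $n$ rankings per observation can be found in polynomial time.

Our contribution is a simpler proof of that theorem, for all monotone cost sequences. We keep the easy first step of [3], a small LP that prescribes an expected cost for every hypothesis. The difficulty is to realize these costs with $n$ rankings. We do so by a short induction that applies the intermediate value theorem once in each step.

The only result we use without proof is the following (see [5]). *If a rational LP has an optimal solution, then one can be computed in polynomial time. If, in addition, its feasible region contains no line, then an optimal vertex can be computed in polynomial time.* The second statement is needed only in Section 5.

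Section 2 gives an example and compares the argument with earlier work. Section 3 reduces the theorem to the construction of rankings, which is carried out in Section 4. These two sections contain the whole proof. Section 5 bounds the total number of rankings, and Section 6 mentions remaining questions.

## 2 Illustrations and Discussion

Let $n=3$ and $c_r=r$, and suppose that hypotheses $1,2,3$ are to have expected costs $2,\ 7/4,\ 9/4$. Take a strip $[0,3)$ whose three unit pieces have heights $1,2,3$.

- Slide a window of length 1 along the strip until it encloses area $9/4$. This happens when its left end is at $a_3=5/4$.
- Cut the window out and close the gap. The remaining strip has height 1 on $[0,1)$, height 2 on $[1,5/4)$, and height 3 on $[5/4,2)$. Here a unit window encloses area $7/4$ at $a_2=1/2$.
- Cut again. One unit of area 2 is left, at $a_1=0$.

Now draw $t$ uniformly from $[0,1)$. Insert the hypotheses $1,2,3$ into an empty list, placing $j$ behind exactly $\lceil a_j-t\rceil$ of the earlier ones. The result is:

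| $t$ | ranking | probability |
|---|---|---|
| $[0,1/4)$ | 1-2-3 | $1/4$ |
| $[1/4,1/2)$ | 1-3-2 | $1/4$ |
| $[1/2,1)$ | 2-3-1 | $1/2$ |

The expected costs are $2,\ 7/4,\ 9/4$, as requested. The general construction is exactly the same.

We turn to the related literature. Several other arguments lead from expected costs to $n$ rankings.

The proof in [3] moves pairs of pebbles towards prescribed cost points while shifting probability between rankings. It has to show that a suitable pair always exists, rename pebbles that pass each other, and account for rankings that appear and vanish.

One can also apply Birkhoff's theorem [2] and then reduce the support by Carathéodory's theorem. This is brief to cite, but the work lies in the citations. A full proof needs Hall's theorem, a matching algorithm, the repeated removal of permutation matrices, and a second phase that eliminates affine dependencies among them.

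A third route uses Rado's description [10] of the permutahedron by inequalities and descends through its faces, following the general method in [5]. Kletti, Renders and Loiseau [7] do this for arbitrary cost sequences. Algorithms covering the case $c_r=r$ appear in [6, 13].

The proof below needs no matchings, no elimination and no knowledge of faces. It treats the hypotheses in arbitrary order, needs no separate treatment of ties, and never revises a choice. The bound of $n$ rankings is visible from the form of the strategy.

The ideas behind it have a history. The closest work is on preemptive scheduling of machines with different speeds, by Gonzalez and Sahni [11] and, in simplified form, by Ebenlendr and Sgall [4]. There a job receives complementary time intervals on two virtual machines, and the leftovers are merged into a new virtual machine. If ranks are read as machines and costs as speeds, cutting out a window is this operation, with the machines laid end to end as in McNaughton's wrap-around rule [12]. The same window occurs in martingale transport as the shadow of an atom [1, Example 4.7]. Using the points $t,t+1,\dots$ for one random $t$ is systematic sampling [9], and describing a permutation by insertion positions is a variant of the Lehmer code [8].

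We claim none of these devices as new. The simplification comes from combining them: one step function replaces the list of virtual machines, feasibility is inherited in two lines, and the rankings are given by a formula.

## 3 Efficient Solution with n Rankings

As in [3], let $z^k_{rj}\ge0$ stand for the probability that hypothesis $j$ gets rank $r$ upon observation $k$, and let $x^k_j$ stand for its expected cost. The *rank LP* minimizes $u$ subject to

$$\sum_r z^k_{rj}=1,\qquad \sum_j z^k_{rj}=1,\qquad x^k_j=\sum_r c_r z^k_{rj},\qquad \sum_k p_{kj}x^k_j\le u, \tag{3}$$

for all values of the free indices. It has polynomial size, and it has an optimum because the $z^k_{rj}$ range over a nonempty compact set. Every solution of (1), (2) gives a solution of (3) with the same $u$. Hence no strategy beats the optimum of the rank LP.

We now fix an observation, drop the superscript $k$, and write $x(S)=\sum_{j\in S}x_j$. The first lemma is the familiar majorization condition, which is also Lemma 3 of [3].

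**Lemma 1** *Every feasible solution of the rank LP satisfies*

$$x(S)\ge c_1+\dots+c_{|S|}\quad\text{for all }S\subseteq[n],\text{ with equality for }S=[n]. \tag{4}$$

*Proof.* Let $s=|S|\ge1$. The numbers $w_r=\sum_{j\in S}z_{rj}$ lie in $[0,1]$ and have sum $s$. Since the costs are monotone,

$$x(S)-sc_s=\sum_{r=1}^n(c_r-c_s)w_r\ \ge\ \sum_{r=1}^s(c_r-c_s).$$

For $S=[n]$ all $w_r$ equal 1, and equality holds. $\diamond$

The second lemma is proved in Section 4.

**Lemma 2** *Given rational $c_1\le\dots\le c_n$ and rational $x_1,\dots,x_n$ satisfying (4), one can compute in polynomial time a distribution on at most $n$ rankings under which each hypothesis $j$ has expected cost $x_j$.*

Damaschke's theorem follows at once.

**Theorem 3** *For every instance of* Search Cost Minimization*, with any monotone costs, an optimal strategy that uses at most $n$ rankings per observation can be computed in polynomial time.*

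*Proof.* Solve the rank LP. By Lemma 1, we may apply Lemma 2 to $x^k_1,\dots,x^k_n$ for each $k$. The resulting strategy has expected cost $\sum_k p_{kj}x^k_j$ for target $j$. Thus it attains the optimum of the rank LP, which no strategy can beat. $\diamond$

## 4 Construction of the Ranking

A *cut sequence* consists of real numbers $a_1,\dots,a_n$ with $0\le a_j\le j-1$. Together with a number $t\in[0,1)$ it defines a ranking:

> Start with an empty list. For $j=1,\dots,n$, insert hypothesis $j$ behind exactly $\lceil a_j-t\rceil$ of the earlier hypotheses.

This is possible because $0\le\lceil a_j-t\rceil\le j-1$.

We picture the entries of the current list as standing at the points $t,t+1,t+2,\dots$ of the real line. Then step $j$ moves every hypothesis at a point $\ge a_j$ one unit to the right and leaves the others in place. It puts $j$ at $t+\lceil a_j-t\rceil$, the unique point of $t+\mathbb Z$ in the window $[a_j,a_j+1)$.

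Let $t$ be uniform in $[0,1)$, and let $P_j\in[0,n)$ be the final position of hypothesis $j$. For the sake of the induction we let an arbitrary step function assign costs to positions.

**Lemma 4** *Let $f$ be a step function on $[0,n)$, and let $F(s)=\int_0^s f$. Suppose that $x(S)\ge F(|S|)$ for all $S\subseteq[n]$, with equality for $S=[n]$. Then there is a cut sequence with $E[f(P_j)]=x_j$ for all $j$.*

*Proof.* For $n=1$ we have $a_1=0$, $P_1=t$, and $E[f(t)]=F(1)=x_1$.

Let $n>1$. The window area $W(a)=F(a+1)-F(a)$ is continuous on $[0,n-1]$, and

$$W(0)=F(1)\ \le\ x_n=x([n])-x([n-1])\ \le\ F(n)-F(n-1)=W(n-1).$$

Hence $W(a)=x_n$ for some $a\in[0,n-1]$. Put $a_n=a$. Then $P_n$ is uniform in $[a,a+1)$, so $E[f(P_n)]=x_n$.

Cut out this window and close the gap. On $[0,n-1)$ we obtain a step function $g$ with integral $G(s)=\int_0^s g$, namely

$$g(s)=\begin{cases}f(s)&\text{if }s<a,\\ f(s+1)&\text{if }s\ge a,\end{cases}\qquad\quad G(s)=\begin{cases}F(s)&\text{if }s<a,\\ F(s+1)-x_n&\text{if }s\ge a.\end{cases}$$

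Every $S\subseteq[n-1]$ satisfies both

$$x(S)\ge F(|S|)\qquad\text{and}\qquad x(S)=x(S\cup\{n\})-x_n\ge F(|S|+1)-x_n.$$

Therefore $x(S)\ge G(|S|)$. Moreover, $x([n-1])=F(n)-x_n=G(n-1)$.

By induction there is a cut sequence $a_1,\dots,a_{n-1}$ such that the positions $Q_j$ after $n-1$ insertions satisfy $E[g(Q_j)]=x_j$ for all $j<n$. The last insertion moves $j$ one unit to the right exactly if $Q_j\ge a$. Thus $f(P_j)=g(Q_j)$, and the assertion follows. $\diamond$

*Proof of Lemma 2.* Let $f$ have the value $c_r$ on $[r-1,r)$. Then (4) is the assumption of Lemma 4, and $f(P_j)$ is the cost of the rank of $j$. So Lemma 4 yields a random ranking with the required expected costs.

As $t$ runs through $[0,1)$, the integer $\lceil a_j-t\rceil$ changes only at the fractional part of $a_j$. Since $a_1=0$, these fractional parts divide $[0,1)$ into at most $n$ half-open intervals. On each of them the ranking is constant. We output these rankings, with the interval lengths as probabilities.

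It remains to check that the cuts can be computed in polynomial time. Scale the $c_r$ and $x_j$ to integers, and let $C=\max(1,c_n-c_1)$. Cutting only shortens or deletes steps. Hence the current function is always nondecreasing and has at most $n$ steps, with values among the $c_r$. Its window area $W$ is piecewise linear, with integer slopes between 0 and $C$. The $O(n)$ breakpoints of $W$ have the form $b$ or $b-1$, where $b$ is an endpoint of a step. We find the smallest solution of $W(a)=x_j$ by scanning these points and solving at most one linear equation.

If all step endpoints are multiples of $1/D$ for an integer $D$, then so are the breakpoints of $W$ and its values there. The equation requires one division by a slope. Thus $a$ and the new step endpoints are multiples of $1/(\sigma D)$ for some integer $1\le\sigma\le C$. Starting from $D=1$, the common denominator never exceeds $C^{n-1}$, so all numbers have polynomial length. $\diamond$

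## 5 Further Properties of Optimal Solutions

The construction shows that the Searcher need not store any rankings. The $n-1$ numbers $a_2,\dots,a_n$ for each observation describe an optimal strategy completely.

In [3, Section 6] it is observed, by counting binding constraints, that some optimal strategy uses at most $m+n$ rankings in total. Here a ranking is counted once for each observation that uses it. That paper asks whether such a strategy can be found in polynomial time, and whether $n$ rankings for one observation are ever necessary. Both answers are positive. For the first we apply the same counting argument to the output of Theorem 3.

**Theorem 5** *For every instance of* Search Cost Minimization*, an optimal strategy with at most $m+n-1$ positive probabilities $y_{\pi k}$ can be computed in polynomial time. For all $m,n\ge1$ there is an instance in which every optimal strategy has at least $m+n-1$ positive probabilities, at least $n$ of them for a single observation.*

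*Proof.* Theorem 3 gives an optimal strategy with $N\le mn$ positive probabilities. Delete all other variables $y_{\pi k}$ from the LP (1), (2). The remaining LP has polynomial size and the same optimum. Its feasible region contains no line, since the $y_{\pi k}$ are bounded and $u$ is bounded from below.

Compute an optimal vertex. There are $N+1$ variables including $u$, so at least $N+1$ constraints are binding. At most $m+n$ of them come from (1) and (2). Hence at least $N+1-m-n$ of the $N$ probabilities vanish, and at most $m+n-1$ are positive.

For the lower bound, let $c_1=0$ and $c_2=\dots=c_n=1$. For every $j$ put

$$p_{1j}=1-\frac{m-1}{mn},\qquad p_{kj}=\frac1{mn}\quad(k\ge2).$$

The distribution of the observation does not depend on the target. Let $q_j$ be the overall probability that a given strategy ranks $j$ first. The $q_j$ have sum 1, and target $j$ has expected cost $1-q_j$. A uniformly random ranking achieves $q_j=1/n$ for all $j$, so every optimal strategy must do the same.

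Observations $2,\dots,m$ have total probability less than $1/n$. Therefore every hypothesis must be ranked first with positive probability upon observation 1. This requires $n$ rankings, and each of the other $m-1$ observations requires at least one. $\diamond$

## 6 Open Questions

Our proof does not address two further questions from [3]. The first is the complexity of finding an optimal strategy with the fewest rankings for a given instance. In our construction, rankings are saved when several cuts have the same fractional part, and the order of the hypotheses may be chosen freely. How hard is it to find the best order?

The second is how fast the rank LP can be solved by a specialized algorithm. Our construction uses only the $mn$ expected costs $x^k_j$, so such an algorithm would not have to produce the $mn^2$ variables $z^k_{rj}$.
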